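# Oracle-optimal kernel classification for partially observed functional data via filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the classification of an $L^2$-valued curve that is seen only on a random subset of its domain. This subset may take uncountably many values and may depend in any way on the curve and its class. For finitely many missing patterns, Mojirsheibani, Nguyen and Shaw (2018) tune a kernel classifier by data splitting, refit it on the whole sample, and state that it is strongly consistent. We show that the refitting step can destroy consistency, and we propose a tuning criterion under which the refitted classifier is strongly consistent for arbitrary observation sets. Our main result goes beyond consistency. For every distribution, with probability tending to one, the excess error of this classifier is at most $1+o(1)$ times that of the best full-sample candidate chosen in hindsight, plus a remainder. For candidate families of polylogarithmic size, the remainder adapts to the margin and is optimal up to logarithmic factors. These bounds involve no condition on the kernels, the dimension or the smoothness of the problem.

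## 1 Introduction

In two-group functional classification, a label $Y\in\{0,1\}$ is to be predicted from a random curve $\boldsymbol\chi$. The classifier with the smallest error depends on the unknown distribution of $(\boldsymbol\chi,Y)$, so it must be approximated from $n$ independent observations. A data-based rule is strongly consistent if its conditional error converges almost surely to this smallest value.

One group of methods works with distances between whole curves. It includes the nearest neighbor and kernel rules studied by Cérou and Guyader (2006) and Abraham et al. (2006), and the minimax analysis of Meister (2016). It also includes the prototype rules of Hanneke et al. (2021) and Györfi and Weiss (2021), which are strongly consistent in every separable metric space; see Györfi et al. (2026) for rates. A second group first *filters* each curve, that is, replaces it by $d$ coefficients in a basis. Biau et al. (2005) choose $d$ by data splitting. Mojirsheibani, Nguyen and Shaw (2018), abbreviated MNS below, adapt this approach to kernel rules and curves with missing fragments.

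Consistency says little about whether the dimension and bandwidth have been chosen well. The classical standard is that the selected rule should match, to first order, the best rule built from the same sample. Stone (1984) and Härdle and Marron (1985) reach this standard in density and regression estimation under conditions on the distribution. Hall and Kang (2005) study bandwidth choice for classification with smooth densities. Devroye and Lugosi (1996) obtain a distribution-free result for density estimation, with a factor of 3.

For classification, the distribution-free inequalities for data splitting concern rules built from the training part only (Devroye et al. 1996, Ch. 22 and 25; Massart 2007, Ch. 8). Passing to the refitted rule requires some form of stability. Lecué and Mitchell (2012) assume it, and Devroye and Wagner (1979) prove it under restrictions on the kernel.

In this paper we prove an oracle inequality with leading constant $1+o(1)$ for the refitted kernel classifier, relative to the best full-sample rule. It holds for all distributions and all kernels. We know of no earlier inequality of this kind, even for complete data in $\mathbb R^d$. Section 2.1 describes the model and shows that the main theorem of MNS fails as stated. Section 2.2 presents the classifier and the main results, and Section 2.3 gives two examples. Section 3 contains the proofs.

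## 2 Curve fragments and the setup

### 2.1 Background

Quadratic and linear classifiers for curve fragments are studied by Delaigle and Hall (2013) and Kraus and Stefanucci (2019). Mojirsheibani and Shaw (2018) and MNS treat the problem nonparametrically and allow informative missingness. Following Bugni (2012), they require the observed set to be one of $M<\infty$ fixed patterns. This excludes, for instance, drop-out at a continuously distributed time.

Let $\mathcal I$ be a bounded interval and let $\boldsymbol\chi$ be a random element of $L^2(\mathcal I)$. The curve is observed on a random set $S\subset\mathcal I$, whose indicator $I_S$ is also a random element of $L^2(\mathcal I)$. The joint distribution of $(\boldsymbol\chi,S,Y)$ is arbitrary. The available covariate is
$$X=(\boldsymbol\chi I_S,\ I_S)\in L^2(\mathcal I)\times L^2(\mathcal I),$$
and the data $\mathbb D_n$ consist of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

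Let $\mu$ be the distribution of $X$, and put
$$\phi(x)=\mathbb E[2Y-1\mid X=x],\qquad \Gamma^{\rm B}(x)=I\{\phi(x)>0\},\qquad \nu(dx)=|\phi(x)|\,\mu(dx).$$
Write $L(\Gamma)=\mathbb P\{\Gamma(X)\ne Y\mid\mathbb D_n\}$. By Theorem 2.2 of Devroye et al. (1996), the excess error of any classifier is
$$\mathcal E(\Gamma):=L(\Gamma)-L(\Gamma^{\rm B})=\nu\{x:\Gamma(x)\neq\Gamma^{\rm B}(x)\}.\tag{1}$$
When $S$ takes $M$ values, $\Gamma^{\rm B}$ is the optimal classifier of MNS.

Fix an orthonormal basis $\psi_1,\psi_2,\dots$ of $L^2(\mathcal I)$. Within pattern $k$, MNS apply a kernel rule with bandwidth $h_k$ to the first $d$ scores $\langle\boldsymbol\chi I_S,\psi_j\rangle$. They build these rules from $m$ observations and choose $d\le d_n$ and $h_1,\dots,h_M\in\mathcal H_n$ to minimize the error on the other $n-m$. The chosen rule is then recomputed from all $n$ observations. Their Theorem 4 asserts strong consistency for regular kernels under the following conditions:

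- $m$, $n-m$ and $d_n$ diverge, and $\log(d_n|\mathcal H_n|)=o(n-m)$;
- $\mathcal H_n$ contains bandwidths $h_k\to0$ with $mh_k^{d_n}\to\infty$.

**Theorem 1.** *Take $M=1$, $m=\lceil n/2\rceil$, $d_n=\lceil\sqrt{\log n}\,\rceil$, $\mathcal H_n=\{1/n,2/n,\dots,1\}$ and the window kernel $I\{\|z\|\le1\}$. These choices satisfy the conditions above. There is a distribution with $L(\Gamma^{\rm B})=0$ for which the refitted classifier $\Gamma_n^{\rm MNS}$ satisfies*
$$\liminf_{n\to\infty}\mathbb P\{L(\Gamma_n^{\rm MNS})\ge1/4\}\ge1/8,$$
*however ties in the selection are broken.*

The gap is in Lemma 2 of MNS, which is valid for the rule built from $m$ observations but is applied to the refitted rule. Our references are to the 2018 arXiv version.

### 2.2 Filtering and the proposed classifier

Let $\Theta_n$ be a nonrandom index set with $N=N(n)<\infty$ elements. For each $\theta\in\Theta_n$, let $W_\theta(x,x')$ be a nonrandom, real-valued, measurable weight function. The corresponding full-sample rule is
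$$\Gamma_{n,\theta}(x)=I\Big\{\sum_{i=1}^n(2Y_i-1)W_\theta(x,X_i)>0\Big\}.\tag{2}$$
The rules of MNS have this form, with weight zero between different patterns.

To handle arbitrary observation sets, we filter both components of $X$. Put
$$X^{(d)}=\big(\langle\boldsymbol\chi I_S,\psi_j\rangle,\ \langle I_S,\psi_j\rangle\big)_{j\le d}\in\mathbb R^{2d},\qquad W_{(d,h)}(x,x')=\mathcal K_d\Big(\frac{x^{(d)}-x'^{(d)}}{h}\Big),\tag{3}$$
where $\mathcal K_d$ is a kernel on $\mathbb R^{2d}$. The family $\Theta_n$ may contain weights of both kinds, and any others.

To select $\theta$, let $V=V(n)$ be a multiple of 4 with $4\le V\le n$. Divide the sample into blocks $B_1,\dots,B_V$ of size $\ell=\lfloor n/V\rfloor$, and collect any remaining indices in $B_0$. Define
$$T_{v,\theta}(x)=\sum_{i\in B_v}(2Y_i-1)W_\theta(x,X_i),\qquad v=0,\dots,V.$$
When block $v\ge1$ is held out, we replace its vote by the median of the other $V-1$ votes:
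$$m_{v,\theta}(x)=\operatorname{median}\{T_{j,\theta}(x):1\le j\le V,\ j\ne v\}.$$
This gives the *completed rule*
$$\Gamma^{(v)}_\theta(x)=I\Big\{\sum_{0\le j\le V,\ j\ne v}T_{j,\theta}(x)+m_{v,\theta}(x)>0\Big\}.\tag{4}$$
It does not use block $v$, so it can be tested there. Let
$$\widehat R_v(\theta)=\frac1\ell\sum_{i\in B_v}I\{\Gamma^{(v)}_\theta(X_i)\ne Y_i\},\qquad \rho_v(\theta)=\widehat R_v(\theta)-\min_{\theta'\in\Theta_n}\widehat R_v(\theta').$$
Let $Q(\theta)$ be the $(3V/4)$-th smallest of $\rho_1(\theta),\dots,\rho_V(\theta)$. The proposed classifier is
$$\widehat\Gamma_n=\Gamma_{n,\widehat\theta},\qquad\widehat\theta\in\operatorname*{argmin}_{\theta\in\Theta_n}Q(\theta).\tag{5}$$
Thus $\widehat\Gamma_n$ is an ordinary rule of the form (2), fitted to all the data. Selecting it takes $O(Nn^2)$ evaluations of the weights.

The following assumption is used only for consistency. A kernel $\mathcal K\ge0$ is called *regular* if, for some $a>0$, it is bounded away from zero on $\{\|z\|\le a\}$ and $\int\sup_{\|z'-z\|\le a}\mathcal K(z')\,dz<\infty$.

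*Assumption (K).* For each fixed $d$ there are a regular kernel $\mathcal K_d$ and bandwidths $h_n\to0$ with $\ell h_n^{2d}\to\infty$ such that, for all large $n$, the family contains the weight $W_{(d,h_n)}$ in (3).

Put $u_n=\ell^{-1}\log(Nn^3)$. For $0<\epsilon\le1/2$ define
$$r_n(\epsilon)=\inf_{0<s\le1}\Big\{\frac{2u_n}{\epsilon s}+\sqrt{2u_n\,\mathbb P\{|\phi(X)|\le s\}}\Big\},\qquad \delta_n(\epsilon)=\frac{N(\log n)^{3/2}}{\epsilon\sqrt V}.$$
Taking $s=1$ shows that $r_n(\epsilon)\le2u_n/\epsilon+\sqrt{2u_n}$ for every distribution.

**Theorem 2.** *There is a numerical constant $C$ such that the following statements hold for every distribution of $(\boldsymbol\chi,S,Y)$.*

**(i)** *If Assumption (K) holds and $u_n\to0$, then $L(\widehat\Gamma_n)\to L(\Gamma^{\rm B})$ almost surely.*

**(ii)** *If $V\ge24\log n$, then for any weights and any $0<\epsilon\le1/2$, with probability at least $1-C\delta_n(\epsilon)$,*
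$$\mathcal E(\widehat\Gamma_n)\le(1+32\epsilon)\min_{\theta\in\Theta_n}\mathcal E(\Gamma_{n,\theta})+32\,r_n(\epsilon).$$

**(iii)** *Under the conditions of (ii),*
$$\mathbb E\,\mathcal E(\widehat\Gamma_n)\le\big(1+32\epsilon+C\min\{1,\delta_n(\epsilon)\}\big)\min_{\theta\in\Theta_n}\mathbb E\,\mathcal E(\Gamma_{n,\theta})+C\,r_n(\epsilon).$$

The minimum in (ii) is computed from the realized sample and the true distribution. It is therefore a lower bound for every method of choosing from $\Theta_n$.

**Corollary 1.** *Suppose that $N\le\sqrt n/(\log n)^4$. Take $V=4\lceil N^2(\log n)^5\rceil$ and put $b_n=N(\log n)^3/\sqrt n$. Then, uniformly over all distributions and weights,*
$$\mathcal E(\widehat\Gamma_n)\le(1+o(1))\min_\theta\mathcal E(\Gamma_{n,\theta})+O(b_n)\quad\text{with probability }1-o(1),$$
$$\mathbb E\,\mathcal E(\widehat\Gamma_n)\le(1+o(1))\min_\theta\mathbb E\,\mathcal E(\Gamma_{n,\theta})+O(b_n).$$
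*In particular, if $b_n^{-1}\min_\theta\mathcal E(\Gamma_{n,\theta})\to\infty$ in probability, then*
$$\frac{\mathcal E(\widehat\Gamma_n)}{\min_\theta\mathcal E(\Gamma_{n,\theta})}\longrightarrow1\quad\text{in probability}.\tag{6}$$

This is Theorem 2 with $\epsilon=(\log n)^{-1/2}$, for which $\delta_n(\epsilon)\le(\log n)^{-1/2}$, $u_n=O(b_n^2)$ and $r_n(\epsilon)=O(b_n)$.

A natural family uses the dimensions $d\le(\log n)^p$, for some $p>0$, and the bandwidths $e^{-j/\log n}$, $0\le j\le(\log n)^2$. With regular kernels it satisfies Assumption (K), and $N$ is polylogarithmic in $n$. A single classifier then has all the properties above, with $b_n$ equal to $n^{-1/2}$ up to logarithms.

Suppose in addition that $\mathbb P\{|\phi(X)|\le s\}=O(s^\alpha)$. Choosing $s=u_n^{1/(2+\alpha)}$ shows that the remainder improves to $n^{-(1+\alpha)/(2+\alpha)}$ up to logarithms, without knowledge of $\alpha$. These powers of $n$ cannot be improved, whatever the leading constant.

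**Theorem 3.** *Let $\alpha\ge0$. For every large $n$ there are two rules of the form (2)–(3) and two distributions, both satisfying $\mathbb P\{|\phi(X)|\le s\}\le s^\alpha$ for $0<s\le1$, with the following properties. Under each distribution, one of the two rules has zero excess error with probability at least $1-3e^{-n/128}$. Yet every data-based classifier has, under one of the distributions, excess error at least $\frac14(4n)^{-(1+\alpha)/(2+\alpha)}$ with probability at least $1/4$.*

**Remark 1.** With $V$ fixed, part (i) needs only Assumption (K) and $\log N=o(n)$. It requires neither finitely many patterns nor the condition $mh^{d_n}\to\infty$, which forces $d_n=o(\log n)$. The existence of *some* strongly consistent rule in our model already follows from Hanneke et al. (2021), since $X$ lies in a separable metric space. Part (i) establishes this property for the refitted kernel rule. Parts (ii) and (iii) are the main contribution.

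**Remark 2.** The leading constant $1+o(1)$ is obtained only when $V$ is large compared with $N^2(\log n)^3$, and (6) is convergence in probability. For much larger families one may take $V$ of order $\log n$, and part (iii) then holds with a numerical leading constant. We do not know whether the constant 1 is attainable for such families with the same remainder.

### 2.3 Examples

*Example (A): A problem that depends on all the scores.*

With probability $1/2$, let $S=\mathcal I$ and $\boldsymbol\chi=(2Y-1)\psi_J$. Here $Y$ is a fair coin, and $J$ is independent of $Y$ with $\mathbb P\{J=j\}\propto j^{-2}$. Otherwise, let $(\boldsymbol\chi,S,Y)$ have any distribution under which $\mathcal I\setminus S$ has positive measure, such as informative drop-out at a continuous time.

A rule that uses $d$ scores cannot distinguish $\psi_j$ from $-\psi_j$ when $j>d$. By (1), its excess error is at least a constant multiple of $1/d$. Hence (6) holds for the natural family of Section 2.2.

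*Example (B): Why the held-out block is completed.*

Fix $n$ and let $S=\mathcal I$. With probability $1/n$, let $\boldsymbol\chi=0$ and $Y=0$. Otherwise, let $Y=1$ and let $\boldsymbol\chi$ be uniform on $\{\psi_1,\dots,\psi_{n^3}\}$. Use $d=n^3$, the kernel $e^{-\|z\|^2}$, and $h^{-2}=\log(n-3/2)$.

With probability tending to $1/e$, the sample consists of one zero curve and $n-1$ distinct basis functions. At a basis function that it does not contain, a subsample made of the zero curve and $k$ others casts the vote
$$e^{-2/h^2}\,(k-n+3/2).$$
This is positive for $k=n-1$ and negative for $k\le n-2$. So the full-sample rule has error at most $1/n$, while its leave-one-out error estimate is at least $1-1/n$. Deleting even one observation can therefore change the rule completely. The median in (4) restores the deleted part of the vote.

## 3 Proofs

PROOF OF THEOREM 1

The bandwidth $h=\lceil n/\log n\rceil/n$ belongs to $\mathcal H_n$, tends to zero, and satisfies $mh^{d_n}\to\infty$. The other conditions are immediate.

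Let $S=\mathcal I$ and $\boldsymbol\chi=Z\psi_1$, so that all dimensions give the same rules. Let $Z$ equal each of $0,1,2$ with probability $1/4$, and let
$$\mathbb P\{Z=2j\}=cj^{-2},\qquad\mathbb P\{Z=2j+1\}=cj^{-4},\qquad j\ge2,$$
where $c$ is a normalizing constant. Put $Y=0$ if $Z\in\{1,2\}$ and $Y=1$ otherwise.

All $h<1$ give one rule, which we call narrow. The rule with $h=1$ is called wide. At a site $z\ge4$, the narrow rule errs exactly when $z$ is absent from the training sample. The wide rule errs there exactly when $z-1$, $z$ and $z+1$ are all absent.

Let $N_z$ be the number of training points at $z$. Each of the following events has probability tending to one.

1. Every site $2j$ with $2\le j\le n^{1/3}$ occurs in the training sample. The failure probability is at most $n^{1/3}\exp(-cmn^{-2/3})$.
2. The test sample contains a site $2j+1$ with $n^{0.3}\le j\le n^{1/3}$, and the first such test point is absent from the training sample. Indeed, these sites have total mass of order $n^{-0.9}$, and each has mass at most $cn^{-1.2}$.
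3. $N_0\le N_1+N_2$.

On the first two events, the wide rule makes strictly fewer test errors than the narrow rule on $\{z\ge4\}$. If the third event occurs and $N_0>N_1$, the wide rule is also correct at $0$, $1$ and $2$. It is then selected.

Let $N_z'$ denote the test counts. The refitted wide rule errs at $0$ whenever $(N_0-N_1)+(N_0'-N_1')\le0$. By the central limit theorem, the probability that this happens together with $N_0>N_1$ tends to
$$\mathbb P\{G_1>0,\ G_1+G_2\le0\}=1/8,$$
where $G_1$ and $G_2$ are independent standard normal variables. $\Box$

The proof of Theorem 2 uses five lemmas. Write $r=r_n(\epsilon)$ and note that $r\ge2u_n\ge1/n$. Define
$$A(\theta)=\{x:\Gamma_{n,\theta}(x)\ne\Gamma^{\rm B}(x)\},\qquad A_v(\theta)=\{x:\Gamma^{(v)}_\theta(x)\ne\Gamma^{\rm B}(x)\},$$
$$e(\theta)=\nu(A(\theta)),\qquad e_v(\theta)=\nu(A_v(\theta)),\qquad\bar e(\theta)=\frac1V\sum_{v=1}^Ve_v(\theta),$$
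$$y(\theta)=e(\theta)+\frac1n\in[1/n,2],\qquad\eta=12\sqrt{\frac{\log n}V}.$$
Let $\mathcal G$ be a set of $3V/4$ blocks on which $\rho_v(\widehat\theta)\le Q(\widehat\theta)$. By (5),
$$\widehat R_v(\widehat\theta)\le\widehat R_v(\theta)+Q(\theta)\qquad\text{for all }v\in\mathcal G,\ \theta\in\Theta_n.\tag{7}$$

**Lemma 1.** *For every $\theta$ and $x$, at least $V/2$ of the decisions $\Gamma^{(v)}_\theta(x)$ equal $\Gamma_{n,\theta}(x)$.*

PROOF OF LEMMA 1

Order $T_{1,\theta}(x),\dots,T_{V,\theta}(x)$. For each block in the lower half, $m_{v,\theta}(x)\ge T_{v,\theta}(x)$, so the sum in (4) is at least the sum in (2). For each block in the upper half, it is at most that sum. The lower half therefore preserves the decision 1, and the upper half preserves the decision 0. $\Box$

The next lemma combines the usual hold-out bound (Massart 2007) with a majority-vote argument of the kind used by Maillard et al. (2021). Let $\widehat R_v^{\rm B}$ be the empirical error of $\Gamma^{\rm B}$ on block $v$.

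**Lemma 2.** *There is an event $\Omega_0$ of probability at least $1-2n^{-2}$ on which, for all $\theta$ and $v$,*
$$\big|\widehat R_v(\theta)-\widehat R_v^{\rm B}-e_v(\theta)\big|\le\epsilon\, e_v(\theta)+r,\tag{8}$$
$$e(\widehat\theta)\le48\,\bar e(\theta)+24\,r.\tag{9}$$

PROOF OF LEMMA 2

Condition on the data outside $B_v$. Then $\widehat R_v(\theta)-\widehat R_v^{\rm B}$ is an average of $\ell$ independent variables in $[-1,1]$, each with mean $e_v(\theta)$ and second moment $\mu(A_v(\theta))$. Apply Bernstein's inequality and a union bound. Outside an event of probability $2NV/(Nn^3)\le2n^{-2}$, the left side of (8) is at most
$$\sqrt{2u_n\,\mu(A_v(\theta))}+4u_n/3$$
for all $\theta$ and $v$. For $0<s\le1$ we have
$$\mu(A_v(\theta))\le\mathbb P\{|\phi(X)|\le s\}+\frac{e_v(\theta)}s,\qquad\sqrt{\frac{2u_ne_v(\theta)}s}\le\epsilon\, e_v(\theta)+\frac{u_n}{2\epsilon s}.$$
Taking the infimum over $s$ gives (8).

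Since $\epsilon\le1/2$, (8) implies $\rho_v(\theta)\le\frac32e_v(\theta)+2r$. At least $V/4$ blocks have $\rho_v(\theta)\ge Q(\theta)$, and one of them has $e_v(\theta)\le4\bar e(\theta)$. Hence $Q(\theta)\le6\bar e(\theta)+2r$. By (7) and (8),
$$e_v(\widehat\theta)\le3e_v(\theta)+12\bar e(\theta)+8r,\qquad v\in\mathcal G.$$
By Lemma 1, each point of $A(\widehat\theta)$ lies in $A_v(\widehat\theta)$ for at least $V/4$ blocks $v\in\mathcal G$. Therefore
$$\frac V4\,e(\widehat\theta)\le\sum_{v\in\mathcal G}e_v(\widehat\theta)\le12V\bar e(\theta)+6Vr,$$
which is (9). $\Box$

The central step shows that resampling one block changes the error set by only a small fraction of its own random size. We reduce to a discrete cube and correlate each threshold function with a signed sum of the coordinates. These devices come from work on the noise sensitivity of halfspaces (Peres 2004; Blais et al. 2010; Kane 2014). The factor $y^{\gamma-1}$ introduced below makes the bound relative.

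**Lemma 3.** *Fix $\theta$ and $v\ge1$, and write $A=A(\theta)$ and $y=y(\theta)$. Let $w$ be a function of the data, with values in $[1/n,2]$, that is invariant under permutations of blocks $1,\dots,V$. A prime denotes a quantity recomputed after block $v$ is replaced by an independent copy. Then, for $0<\gamma\le1$,*
$$\gamma\,\mathbb E\big[(w\wedge w')\,\nu(A\triangle A')\,(y\vee y')^{\gamma-1}\big]\le\eta\,\mathbb E[wy^\gamma]+2\,\mathbb E|w-w'|.\tag{10}$$

PROOF OF LEMMA 3

Draw two independent versions of each of the blocks $1,\dots,V$. Let an independent uniform vector $\xi\in\{-1,1\}^V$ decide which versions are used. Condition on block 0 and on both versions of the other blocks, and write $\mathbb E_\xi$ for the remaining expectation.

For each $x$, the sum in (2) is an affine function of $\xi$, and $f_x(\xi)=I\{x\in A\}$ indicates that this sum lies in a half-line. Hence there are signs $\sigma_j(x)$, measurable in $x$, such that $f_x$ is nondecreasing in each $\sigma_j(x)\xi_j$. Put
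$$\lambda_x(\xi)=\sum_{j=1}^V\sigma_j(x)\xi_j,\qquad G=wy^{\gamma-1},\qquad H=\mathbb E_\xi\Big[G\int\lambda_xf_x\,\nu(dx)\Big].$$

*Upper bound for $H$.* Let $t=\sqrt{8V\log n}$. Hoeffding's inequality gives $\mathbb P_\xi\{\lambda_x>t\}\le n^{-4}$. Moreover,
$$\lambda_xf_x\le tf_x+VI\{\lambda_x>t\},\qquad G\le2n,\qquad G\,\nu(A)\le wy^\gamma.$$
Since $V\le n$, $wy^\gamma\ge n^{-2}$ and $t\ge2$, it follows that
$$H\le t\,\mathbb E_\xi[wy^\gamma]+2n^{-2}\le2t\,\mathbb E_\xi[wy^\gamma].\tag{11}$$

*Lower bound for $H$.* In the $j$-th term below, a prime means that $\xi_j$ has been reversed. By symmetry,
$$H=\frac12\sum_{j=1}^V\mathbb E_\xi H_j,\qquad H_j=\int\sigma_j(x)\xi_j\,(Gf_x-G'f_x')\,\nu(dx).$$
By monotonicity, the integrand equals $G$ on $A\setminus A'$ and $G'$ on $A'\setminus A$. On $A\cap A'$ it is at least $-|G-G'|$. Thus
$$H_j\ge G\,\nu(A\setminus A')+G'\,\nu(A'\setminus A)-|G-G'|\,\nu(A\cap A').\tag{12}$$
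The right side is symmetric in the two samples, so suppose that $y\ge y'$. Put $w_0=w\wedge w'$ and $D=\nu(A\triangle A')$. The first two terms in (12) add up to at least $w_0Dy^{\gamma-1}$. For the last term, we have $\nu(A\cap A')\le y'$ and
$$|G-G'|\le w_0\big((y')^{\gamma-1}-y^{\gamma-1}\big)+|w-w'|\,(y')^{\gamma-1}.$$
Concavity gives $(y')^\gamma\le y^\gamma+\gamma y^{\gamma-1}(y'-y)$. As $y-y'\le D$, we obtain
$$y'\big((y')^{\gamma-1}-y^{\gamma-1}\big)\le(1-\gamma)(y-y')y^{\gamma-1}\le(1-\gamma)Dy^{\gamma-1}.$$
Since $(y')^\gamma\le2$, substitution in (12) yields
$$H_j\ge\gamma\,w_0D\,(y\vee y')^{\gamma-1}-2|w-w'|.$$

Now take expectations over the blocks. Reversing $\xi_j$ amounts to resampling block $j$, and the expectation of the last bound does not depend on $j$. Comparing with (11) and using $4t/V\le\eta$ proves (10). $\Box$

**Lemma 4.** *Suppose that $V\ge24\log n$. Put*
$$D_v(\theta)=\nu\big(A(\theta)\triangle A_v(\theta)\big),\qquad\kappa_v(\theta)=\frac{D_v(\theta)}{y(\theta)+D_v(\theta)}.$$
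*Let $w=1$, or let $w=y(\theta^*)$ for a nonrandom $\theta^*\in\Theta_n$. Then, for all $\theta$ and $v$,*
$$\mathbb ED_v(\theta)\le5\eta\,\mathbb Ey(\theta),\qquad\mathbb E[w\,\kappa_v(\theta)]\le49\,\eta\log n\;\mathbb Ew.\tag{13}$$

PROOF OF LEMMA 4

We use the notation of Lemma 3, with $D=\nu(A\triangle A')$, and first treat the resampled rule. Taking $\gamma=1$ and the weight 1 in (10) gives
$$\mathbb ED\le\eta\,\mathbb Ey.\tag{14}$$
Applied to $\theta^*$, this shows that $\mathbb E|w-w'|\le\eta\,\mathbb Ew$ for both choices of $w$.

Next take $\gamma=1/\log n$, so that $y^\gamma$ and $(y')^\gamma$ lie in $[\exp(-1),2]$. The variable $J=D/(y+D)$ is at most 1. It is also at most $D/(y\vee y')$, because $y'\le y+D$. By (10),
$$\mathbb E[wJ]\le\mathbb E[(w\wedge w')J]+\mathbb E|w-w'|\le\big(4\exp(1)\log n+1\big)\,\eta\,\mathbb Ew\le12\,\eta\log n\;\mathbb Ew.\tag{15}$$

We now pass from resampling to the median. Let $P_x$ be the distribution of $T_{1,\theta}(x)$. Let $F$ be the random set of those $x$ for which
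$$P_x\big((-\infty,m_{v,\theta}(x)]\big)<\tfrac14\quad\text{or}\quad P_x\big([m_{v,\theta}(x),\infty)\big)<\tfrac14.$$
Each alternative places the median in a fixed half-line of $P_x$-measure at most $1/4$. For that to happen, more than half of $V-1$ independent variables must fall in the half-line. Hoeffding's inequality and Fubini's theorem give
$$\mathbb E\,\nu(F)\le2\exp\{-(V-1)/8\}\le3n^{-3}.\tag{16}$$

Suppose that $x\notin F$. Given $\mathbb D_n$, the resampled rule agrees with $\Gamma^{(v)}_\theta(x)$ with probability at least $1/4$. Indeed, a new block vote that is at least the median preserves the decision 1, and one that is at most the median preserves the decision 0.

Put $U=(A\triangle A_v(\theta))\setminus F$ and $D_U=\nu(U\cap(A\triangle A'))$. The preceding paragraph shows that $\mathbb E[D_U\mid\mathbb D_n]\ge\nu(U)/4$. Also $D_U\le\min\{D,\nu(U)\}$, so that
$$J\ge\frac{D_U}{y+D_U}\ge\frac{D_U}{y+\nu(U)}.$$
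Since $D_v(\theta)\le\nu(U)+\nu(F)$ and $y\ge1/n$, we conclude that
$$D_v(\theta)\le4\,\mathbb E[D\mid\mathbb D_n]+\nu(F),\qquad\kappa_v(\theta)\le4\,\mathbb E[J\mid\mathbb D_n]+n\,\nu(F).$$
Now (13) follows from (14)–(16), using $w\le2$, $\mathbb Ew\ge1/n$, $\mathbb Ey\ge1/n$ and $\eta\ge12/\sqrt n$. $\Box$

The last lemma is a known result on kernel rules in a fixed dimension.

**Lemma 5.** *[Devroye and Krzyżak (1989); Devroye et al. (1996, Theorem 10.1).] Consider the kernel rule on $\mathbb R^q$ based on $m$ observations, with a regular kernel and bandwidth $h$. Let $L_m$ be its conditional error and $L^*$ the smallest possible error. Suppose that $h\to0$ and $mh^q\to\infty$. Then, for every distribution and every $\tau>0$, there are $c_1,c_2>0$ such that $\mathbb P\{L_m-L^*>\tau\}\le c_1\exp(-c_2m)$ for all large $m$. The constants depend only on $\tau$ and the kernel.*

By passing to subsequences, the lemma applies to any sequence of pairs $(m_n,h_n)$ with $h_n\to0$ and $m_nh_n^q\to\infty$.

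PROOF OF THEOREM 2

*Part (i).* The smallest error of a classifier based on $X^{(d)}$ exceeds $L(\Gamma^{\rm B})$ by
$$a_d=\tfrac12\Big(\mathbb E|\phi(X)|-\mathbb E\big|\mathbb E[\phi(X)\mid X^{(d)}]\big|\Big).$$
The $\sigma$-fields $\sigma(X^{(d)})$ increase and generate $\sigma(X)$. As in Biau et al. (2005) and MNS, martingale convergence gives $a_d\to0$.

Fix $d$ and $\tau>0$, and let $\theta_n=(d,h_n)$ be given by Assumption (K). Suppose that $\Gamma^{(v)}_{\theta_n}(x)\ne\Gamma^{\rm B}(x)$. Then at least one of
$$I\Big\{\sum_{j\ne v}T_{j,\theta_n}(x)>0\Big\},\qquad I\{m_{v,\theta_n}(x)>0\}$$
differs from $\Gamma^{\rm B}(x)$. If the second one does, then so do at least $V/2$ of the decisions $I\{T_{j,\theta_n}(x)>0\}$, $1\le j\le V$. By (1),
$$e_v(\theta_n)\le\mathcal E\Big(I\Big\{\sum_{j\ne v}T_{j,\theta_n}>0\Big\}\Big)+\frac2V\sum_{j=1}^V\mathcal E\big(I\{T_{j,\theta_n}>0\}\big).$$
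As $v$ varies, the right side involves $2V$ ordinary kernel rules on $\mathbb R^{2d}$. Each is based on $\ell$ or $n-\ell\ge\ell$ observations. By Lemma 5, for large $n$,
$$\mathbb P\{\bar e(\theta_n)>3(a_d+\tau)\}\le2Vc_1\exp(-c_2\ell).$$
This is summable, because $u_n\to0$ implies $\ell/\log n\to\infty$. Also $r_n(1/2)\to0$. By (9) and the Borel–Cantelli lemma,
$$\limsup_{n\to\infty}\mathcal E(\widehat\Gamma_n)\le144(a_d+\tau)\quad\text{almost surely}.$$
Letting $d\to\infty$ and $\tau\to0$ along a sequence proves (i).

*Part (ii).* Call block $v$ *good* if $\kappa_v(\theta)\le\epsilon/2$ for every $\theta$. Let $\Omega_1$ be the event that at least $3V/4$ blocks are good. Then
$$I_{\Omega_1^c}\le\frac8{\epsilon V}\sum_{v=1}^V\sum_{\theta\in\Theta_n}\kappa_v(\theta).$$
For either choice of $w$ in Lemma 4, it follows that
$$\mathbb E[wI_{\Omega_1^c}]\le C_1\delta_n(\epsilon)\,\mathbb Ew,\tag{17}$$
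where $C_1$ is a numerical constant. Taking $w=1$ and using $\delta_n(\epsilon)\ge n^{-1/2}$ gives $\mathbb P(\Omega_0\cap\Omega_1)\ge1-(C_1+2)\delta_n(\epsilon)$.

We now work on $\Omega_0\cap\Omega_1$. If $v$ is good, then
$$|e_v(\theta)-e(\theta)|\le D_v(\theta)\le\epsilon\,(e(\theta)+1/n)$$
for all $\theta$. Together with (8) and $r\ge1/n$, this gives
$$(1-\epsilon)^2e(\theta)-2r\le\widehat R_v(\theta)-\widehat R_v^{\rm B}\le(1+\epsilon)^2e(\theta)+2r.\tag{18}$$
Let $\theta^\circ$ minimize $e(\theta)$, and write $e^\circ=e(\theta^\circ)$. By (18), $\rho_v(\theta^\circ)\le4\epsilon e^\circ+4r$ on every good block. Hence $Q(\theta^\circ)\le4\epsilon e^\circ+4r$.

The set $\mathcal G$ contains a good block. Applying (7) and (18) on that block yields
$$(1-\epsilon)^2e(\widehat\theta)\le\big((1+\epsilon)^2+4\epsilon\big)e^\circ+8r=\big((1-\epsilon)^2+8\epsilon\big)e^\circ+8r.$$
Since $(1-\epsilon)^2\ge1/4$, we obtain
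$$e(\widehat\theta)\le(1+32\epsilon)e^\circ+32r.\tag{19}$$

*Part (iii).* Let $\theta^*$ minimize $\mathbb Ee(\theta)$, and put $w=y(\theta^*)$. On $\Omega_0\cap\Omega_1$ we use (19) and $e^\circ\le e(\theta^*)$. On $\Omega_0\setminus\Omega_1$ we use (9) and
$$\bar e(\theta^*)\le w+\frac1V\sum_{v=1}^VD_v(\theta^*).$$
On $\Omega_0^c$ we use $e(\widehat\theta)\le1$. In view of (13), these bounds give
$$\mathbb Ee(\widehat\theta)\le(1+32\epsilon)\,\mathbb Ee(\theta^*)+32r+48\,\mathbb E[wI_{\Omega_1^c}]+240\,\eta\,\mathbb Ew+2n^{-2}.$$
By (17), $\mathbb E[wI_{\Omega_1^c}]\le\min\{1,C_1\delta_n(\epsilon)\}\,\mathbb Ew$. Furthermore, $\eta\le\min\{3,12\delta_n(\epsilon)\}$ and $\mathbb Ew\le\mathbb Ee(\theta^*)+r$. This proves (iii). $\Box$

PROOF OF THEOREM 3

Put $\tau=(4n)^{-1/(2+\alpha)}$ and $q=\tau^\alpha/4$, with $n$ so large that $\tau\le1/2$. Let $S=\mathcal I$ and $\boldsymbol\chi=Z\psi_1$. Let $Z$ take the values $-1,0,2$ with probabilities $(1-q)/3$, $q$ and $2(1-q)/3$. Under $P_\pm$, let $\phi$ take the values $1$, $\pm\tau$ and $-1$ at these points. Both distributions satisfy the margin condition.

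Consider the window rules with $d=1$ and $h\in\{1,2\}$. At the points $-1,0,2$, the expected vote of one observation has signs $(+,+,-)$ when $h=1$, and $(+,-,-)$ when $h=2$. Its absolute value is always at least $1/8$. By Hoeffding's inequality, the first rule is optimal under $P_+$ and the second under $P_-$, except with probability at most $3e^{-n/128}$.

The Kullback–Leibler divergence between the two distributions of the sample is
$$nq\tau\log\frac{1+\tau}{1-\tau}\le4nq\tau^2=\frac14.$$
By Pinsker's inequality, their total variation distance is less than $1/2$. Under one of them, any given classifier therefore decides wrongly at $Z=0$ with probability at least $1/4$. By (1), its excess error is then at least $q\tau=\tau^{1+\alpha}/4$. $\Box$

## References

Abraham, C., Biau, G., Cadre, B., 2006. On the kernel rule for function classification. Ann. Inst. Statist. Math. 58, 619–633.

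Biau, G., Bunea, F., Wegkamp, M.H., 2005. Functional classification in Hilbert spaces. IEEE Trans. Inform. Theory 51, 2163–2172.

Blais, E., O'Donnell, R., Wimmer, K., 2010. Polynomial regression under arbitrary product distributions. Mach. Learn. 80, 273–294.

Bugni, F., 2012. Specification test for missing functional data. Econometric Theory 28, 959–1002.

Cérou, F., Guyader, A., 2006. Nearest neighbor classification in infinite dimension. ESAIM Probab. Stat. 10, 340–355.

Delaigle, A., Hall, P., 2013. Classification using censored functional data. J. Amer. Statist. Assoc. 108, 1269–1283.

Devroye, L., Györfi, L., Lugosi, G., 1996. A Probabilistic Theory of Pattern Recognition. Springer, New York.

Devroye, L., Krzyżak, A., 1989. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. J. Statist. Plann. Inference 23, 71–82.

Devroye, L., Lugosi, G., 1996. A universally acceptable smoothing factor for kernel density estimates. Ann. Statist. 24, 2499–2512.

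Devroye, L., Wagner, T.J., 1979. Distribution-free performance bounds for potential function rules. IEEE Trans. Inform. Theory 25, 601–604.

Györfi, L., Kroll, M., Walk, H., 2026. On public and private binary classification with metric space valued predictors. arXiv:2605.31184.

Györfi, L., Weiss, R., 2021. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. J. Mach. Learn. Res. 22.

Hall, P., Kang, K.-H., 2005. Bandwidth choice for nonparametric classification. Ann. Statist. 33, 284–306.

Hanneke, S., Kontorovich, A., Sabato, S., Weiss, R., 2021. Universal Bayes consistency in metric spaces. Ann. Statist. 49, 2129–2150.

Härdle, W., Marron, J.S., 1985. Optimal bandwidth selection in nonparametric regression function estimation. Ann. Statist. 13, 1465–1481.

Kane, D.M., 2014. The average sensitivity of an intersection of half spaces. Proc. 46th ACM Symposium on Theory of Computing, 437–440.

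Kraus, D., Stefanucci, M., 2019. Classification of functional fragments by regularized linear classifiers with domain selection. Biometrika 106, 161–180.

Lecué, G., Mitchell, C., 2012. Oracle inequalities for cross-validation type procedures. Electron. J. Stat. 6, 1803–1837.

Maillard, G., Arlot, S., Lerasle, M., 2021. Aggregated hold-out. J. Mach. Learn. Res. 22.

Massart, P., 2007. Concentration Inequalities and Model Selection. Springer, Berlin.

Meister, A., 2016. Optimal classification and nonparametric regression for functional data. Bernoulli 22, 1729–1744.

Mojirsheibani, M., Nguyen, M.-N., Shaw, C., 2018. Statistical classification for partially observed functional data via filtering. arXiv:1810.07240.

Mojirsheibani, M., Shaw, C., 2018. Classification with incomplete functional covariates. Statist. Probab. Lett. 139, 40–46.

Peres, Y., 2004. Noise stability of weighted majority. arXiv:math/0412377.

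Stone, C.J., 1984. An asymptotically optimal window selection rule for kernel density estimates. Ann. Statist. 12, 1285–1297.
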